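\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DLp}{\ensuremath{\mathrm{DL}\mathfrak{p}}}
\newcommand{\DLx}{\ensuremath{\mathrm{DL}\mathfrak{p}^{+}}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lm}{\mathfrak{m}}
\newcommand{\ter}{{\downarrow}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\tup}[1]{\lceil #1\rceil}
\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\pass}{\mathrel{\triangleright}}
\newcommand{\eqv}{\ \dashv\vdash\ }
\newcommand{\ndoteq}{\not\doteq}
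\newcommand{\tick}{{\checkmark}}
\newcommand{\live}{{\bullet}}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\df}{=_{df}}
\newcommand{\rl}[1]{\textup{(#1)}}

\title{An Arithmetically Complete Extension of Parameterized Dynamic Logic\\ for Positive Structural Operational Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang's parameterized dynamic logic \DLp\ builds cyclic proofs directly from an operational semantics. Its soundness theorem assumes termination finiteness. Its completeness theorem assumes that a running program takes boundedly many forms, that all loops are well-behaved, and that all valid transition and termination sequents are derivable. We remove these assumptions in an extension \DLx, which has program variables, revised rules for transitions, five fixed auxiliary operators and one termination axiom. We assume instead that the data form an arithmetical structure and that the language is given by finitely many positive structural rules (the pure tyft format, with data). This covers recursion, thread creation, replication and unbounded nondeterminism. For every such language \DLx\ is sound, and it is complete relative to the first-order theory of the data for all formulas without program variables. It also proves every alternation-free sequent with program variables that is valid in all models. Hence it derives every Hoare-style rule with first-order assertions that is sound in all models. No calculus has these properties if finite data structures, negative premises or alternation over program variables are allowed.
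\end{abstract}

\section{Introduction}

Dynamic logic~\cite{HKT} describes programs through the modalities $[\alpha]\phi$ and $\dia{\alpha}\phi$. Harel proved it complete for regular programs over arithmetical data~\cite{Harel79}. Further programming constructs have usually needed further rules and a new proof. The parameterized dynamic logic \DLp\ of Zhang~\cite{Zhang26,Zhang24} aims to do this work once. It has a fixed kernel, takes the operational semantics as a parameter, and treats loops by cyclic proofs.

The main results of~\cite{Zhang26} are conditional. Soundness is stated under \emph{termination finiteness}: a program state has only finitely many terminating executions without repetitions. Completeness is stated under \emph{expression finiteness}, a bound on the number of different programs met along a run. It also requires every loop to be \emph{well-behaved}, which provides a label that serves as an invariant. Both results assume that every valid transition sequent and every valid termination sequent is derivable.

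These conditions are restrictive. Termination finiteness fails for a loop that may stop after any number of increments. Expression finiteness fails for non-tail recursion, thread creation and replication. The last assumption leaves the termination problem to the parameter. Zhang asks whether the conditions can be relaxed.

\textbf{In this paper}, we remove them in an extension \DLx\ of the logic. Let $\A$ be an arithmetical structure, and let a language be given by finitely many positive structural rules in the sense of Definition~\ref{def:rule}. We prove the following.
\begin{enumerate}
\item \DLx\ is sound in every model of the rules (Theorem~\ref{thm:sound}).
\item It proves every valid formula without program variables, with any nesting of boxes and diamonds. The only oracle is the first-order theory of $\A$ (Theorem~\ref{thm:complete}(1)).
\item It proves every alternation-free sequent with program variables that is valid in all models (Theorem~\ref{thm:complete}(2)).
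\end{enumerate}
The third statement has no counterpart in~\cite{Zhang26}. There a compositional rule is lifted from another logic, in which it must already be known to be sound. Here sound Hoare-style rules are derived from the operational semantics.

The theorems concern the extended calculus. They replace the abstract parameters of~\cite{Zhang26} by a condition on the data and a syntactic condition on the rules. The latter is mild: given one spare world, every definable one-step relation has a presentation of the required form (Proposition~\ref{prop:universal}). Proposition~\ref{prop:limits} shows that arithmetic, positivity and alternation-freeness cannot simply be dropped, whatever calculus is used.

\section{An Overview}

\subsection{Program Variables}

Let the worlds be integers and let $\w$ denote the current world. Consider the procedure $\op{q}$ with
\[
(\op{q},x)\to(\ter,x),\qquad (\op{q},x)\to(\op{q}\parallel\op{dec},\,x+1),\qquad (\op{dec},x)\to(\ter,x-1),
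\]
where $\parallel$ is interleaving and $\ter$ is the terminal program. The labeled formula $0:[\op{q}](\w=0)$ is valid, but its runs pass through arbitrarily large programs. A back-link of \DLp\ must return to the same program, since substitution changes only labels. We therefore allow program variables, and let substitution act on them.

\subsection{Tests as Invariants}

An invariant must now say something about an unknown program $X$. Its input-output relation is not enough, because $X$ may be interrupted or copied by its context. We use \emph{tests}, which are finite trees of transitions. Tests are data. One fixed operator runs a test $T$ on a program, so that ``$X$ passes $T$'' is an ordinary dynamic formula.

The core of the completeness proof is a single cyclic derivation for the whole language. For every operator $f$, it proves that $f(X_1,\dots,X_r)$ passes $T$ exactly when the $X_i$ pass tests that stand in a first-order relation to $T$. These tests can be deeper than $T$, since a rule may look several steps ahead. To obtain a decreasing measure, we record with each transition the size of its derivation.

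\subsection{Main Contributions \& Content Structure}

The main contribution is the completeness theorem, together with the results that show its scope and its limits. Section~\ref{sec:pre} fixes the data. Sections~\ref{sec:logic} and~\ref{sec:system} define the logic and its proof system. Section~\ref{sec:cases} gives instances. Section~\ref{sec:analysis} proves the main theorems, with the proofs of the technical lemmas in Appendix~\ref{app}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Prerequisites: Arithmetical Structures}\label{sec:pre}

``Definable'' means first-order definable without parameters.

\begin{definition}[Arithmetical Structures, cf.~\cite{Harel79}]
A structure $\A$ with equality and domain $A$ is \emph{arithmetical} if a copy of $(\N,0,1,+,\times)$ is definable in it, and there is an injective coding $\tup{a_1,\dots,a_k}\in A$ of finite sequences whose range, length function and projection $(a,i)\mapsto(a)_i$ are definable.
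\end{definition}

Examples are $\N$, $\mathbb{Z}$, and any structure extended by the natural numbers and nested finite lists. Finite stores and heaps are single elements of such a structure. We fix an arithmetical $\A$, add symbols for the definable functions that we use, and put $\N^+=\N\setminus\{0\}$.

We need one standard fact. \emph{If finitely many relations are generated inductively by finitely many clauses, each with finitely many premises and a first-order side condition, then these relations are definable.} Indeed, a tuple is generated iff it ends a finite sequence in which every entry is justified by earlier ones.

\section{Dynamic Logic \DLx}\label{sec:logic}

\subsection{Syntax of Programs and Labeled Formulas}

Worlds are elements of $A$, and labels $\sigma$ are data terms. An operator $f$ has one data parameter and $r\ge0$ program arguments. An omitted parameter is $0$.

\begin{definition}[Programs \& Formulas]
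Programs, formulas and labeled formulas are given by
\begin{align*}
\alpha&\df X\mid\ter\mid f_t(\alpha_1,\dots,\alpha_r),\\
\phi&\df F\mid\neg\phi\mid\phi\wedge\phi\mid[\alpha]\phi,\\
\tau&\df\sigma:\phi\ \mid\ (\alpha,\sigma)\xrightarrow{t}(\alpha',\sigma')\ \mid\ \alpha\doteq\alpha'.
\end{align*}
Here $X$ is a program variable, $t$ is a data term, and $F$ is a first-order formula over $\A$. The reserved variable $\w$ denotes the current world. It occurs only in the formulas $F$, and substitutions do not touch it.
\end{definition}

The letters $V,X,Y,Z$ are program variables; all other variables range over data. The term above an arrow is the \emph{weight} of the transition. A first-order formula $C$ without $\w$ abbreviates $0:C$. We put $\dia\alpha\phi\df\neg[\alpha]\neg\phi$ and $\sigma\Downarrow\alpha\df\sigma:\dia\alpha\true$.

\begin{definition}[Alternation-free Formulas]
A formula is \emph{concrete} if it has no program variables. The \emph{universal} and the \emph{existential} formulas are generated as follows. Concrete formulas belong to both classes, $\neg$ exchanges the classes, $\wedge$ preserves each class, and $[\alpha]\phi$ is universal if $\phi$ is. A Boolean combination of universal formulas is \emph{alternation-free}.
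\end{definition}

Concrete formulas may thus alternate modalities freely. The Hoare triple $\{F\}\alpha\{F'\}$ is $0:[\op{any}](F\to[\alpha]F')$, where $\op{any}$ moves to an arbitrary world. Its formula is universal.

\subsection{Structural Rules and Tests}

The following is the pure tyft format~\cite{GV92}, with data (cf.~\cite{MRG05}), termination guards and weights.

\begin{definition}[Structural Rules]\label{def:rule}
A \emph{(positive) structural rule} for $f$ has the form
\[
\frac{\{(\beta_j,x_j)\xrightarrow{c_j}(Y_j,y_j)\}_{1\le j\le m}\qquad G\qquad C}{(f_p(X_1,\dots,X_r),x)\xrightarrow{c}(\beta,y)},
\]
where the displayed variables are pairwise distinct. With $\vec V^j\df(X_1,\dots,X_r,Y_1,\dots,Y_j)$ we require:
\begin{enumerate}
\item the program variables of $\beta_j$ are in $\vec V^{j-1}$, and those of $\beta$ are in $\vec V^m$;
\item $G$ is a set of \emph{guards} $V\doteq\ter$ or $V\ndoteq\ter$, with $V$ in $\vec V^m$;
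\item $C$ is a first-order formula with the conjunct ``$c_1,\dots,c_m\in\N^+$ and $c=1+\sum_jc_j$''.
\end{enumerate}
Further data variables may occur in $C$, $\beta$ and the $\beta_j$.
\end{definition}

If a rule says nothing else about weights, we omit them. They then only count the size of a derivation and do not affect which transitions exist. We also write data terms in place of variables, as a shorthand for equations in $C$.

\begin{definition}[Tests]\label{def:test}
\emph{Tests} $T$ and \emph{proper tests} $P$ are generated by
\[
T\df\tick\mid\live\mid P,\qquad P\df(a,c,b)T\mid P\with P\qquad(a,b\in A,\ c\in\N^+),
\]
and are coded in $A$ as tagged sequences. Their weights are
\[
\wt\tick=\wt\live=0,\qquad\wt{(a,c,b)T}=c+\wt T,\qquad\wt{P\with Q}=\wt P+\wt Q.
\]
Other elements of $A$ have weight $0$.
\end{definition}

The test $\tick$ asks that the program is $\ter$, and $\live$ asks that it is not. The test $(a,c,b)T$ asks for a transition of weight $c$ from $a$ to $b$ whose target passes $T$. Proper tests have positive weight.

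\begin{definition}[Languages]
A \emph{language} consists of finitely many operators and finitely many structural rules. It includes the five auxiliary operators of Table~\ref{tab:aux}, with exactly the rules shown there. We write
\[
\alpha\pass T\df T\Downarrow\op{obs}(\alpha)\qquad\text{(``$\alpha$ passes $T$'').}
\]
\end{definition}

Adding the auxiliary operators to a rule set does not change the transitions of its programs. This follows from Definition~\ref{def:rule}(1) by induction on derivations.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{c}
\toprule
$(\op{any},x)\to(\ter,y)\qquad(\op{pr}_p,x)\to(\ter,(x)_p)$\\
$(\op{cnt},0)\to(\ter,0)\qquad\dfrac{n\in\N}{(\op{cnt},n+1)\to(\op{cnt},n)}$\\
$\dfrac{(X_1,x)\to(Y,y)}{(\op{then}_p(X_1,X_2),x)\to(\op{then}_p(Y,X_2),y)}\qquad
\dfrac{X_1\doteq\ter}{(\op{then}_p(X_1,X_2),x)\to(X_2,p)}$\\
$\dfrac{X\doteq\ter}{(\op{obs}(X),\tick)\to(\ter,0)}\quad
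\dfrac{X\ndoteq\ter}{(\op{obs}(X),\live)\to(\ter,0)}\quad
\dfrac{(X,a)\xrightarrow{c_1}(Y,b)}{(\op{obs}(X),(a,c_1,b)T)\to(\op{obs}(Y),T)}$\\
$(\op{obs}(X),P\with Q)\to(\op{then}_Q(\op{obs}(X),\op{obs}(X)),P)$\\
\bottomrule
\end{tabular}
\caption{Rules of the Auxiliary Operators ($T$ is a test; $P,Q$ are proper tests)}
\label{tab:aux}
\end{table}

\subsection{Semantics}

\begin{definition}[Models]\label{def:model}
A \emph{model} consists of a set $\mathbf P$ with an element $\ter$, a function $A\times\mathbf P^r\to\mathbf P\setminus\{\ter\}$ for each operator, and a set of transitions on $\mathbf P\times A$ with weights in $\N^+$. The element $\ter$ has no transitions. Moreover, $(f_a(\vec b),u)\xrightarrow{n}(b',u')$ holds iff, for some rule for $f$, some valuation sends $p,\vec X,x,c,y$ to $a,\vec b,u,n,u'$, satisfies everything above the line, and gives $\beta$ the value $b'$.
\end{definition}

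Take any set of new constants, with arbitrary weighted transitions that lead to these constants or to $\ter$. The \emph{free model} over them consists of the terms built from $\ter$, the new constants and the $f_a$ with $a\in A$. Its transitions are the least set that contains the given ones and is closed under the rules. The \emph{standard model} is the free model without new constants. Up to weights, it is the program-labeled Kripke structure of the language in the sense of~\cite{Zhang26}.

Valuations $\lm$ of data and program variables play the role of label mappings. A formula $F$ holds at a world $u$ if it is true under $\lm$ with $\w=u$. A formula $[\alpha]\phi$ holds at $u$ if $\phi$ holds at every $u'$ with $(\lm(\alpha),u)\to^*(\ter,u')$, where $\to^*$ means zero or more transitions. The labeled formula $\sigma:\phi$ is true if $\phi$ holds at $\lm(\sigma)$. Connectives, transitions and equations have their evident meaning.

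\section{A Cyclic Proof System for \DLx}\label{sec:system}

\subsection{Sequents and Rules}

A sequent $\Gamma\Rightarrow\Delta$ is a pair of finite sets of labeled formulas. It is valid in a model if no valuation makes all of $\Gamma$ true and all of $\Delta$ false. It is \emph{concrete} or \emph{alternation-free} if all its members have the form $\sigma:\phi$ with $\phi$ of that kind. A guard $\alpha\ndoteq\ter$ on the left abbreviates $\alpha\doteq\ter$ on the right.

We keep the classical rules \rl{ax}, \rl{Cut}, weakening, $(\neg L)$, $(\neg R)$, $(\wedge L)$ and $(\wedge R)$. The first three apply to all labeled formulas. We also keep the axiom \rl{Ter} of \DLp: every valid sequent of formulas $\sigma:\phi$ without modalities. This is the first-order oracle.

The remaining rules are in Table~\ref{tab:rules}. For a structural rule $\rho$, $\mathrm{Prem}(\rho)$ is the set of its premises, guards and side condition, $\mathrm{Con}(\rho)$ is its conclusion, and $\beta_\rho$ is its target. In \rl{OpL}, the substitution $\theta_\rho$ sends $p,\vec X,x,c,y$ to $t,\vec\alpha,\sigma,t',\sigma'$ and renames the other variables of $\rho$ to distinct eigenvariables. An \emph{eigenvariable} must not be free in the conclusion. The rules \rl{OpL} and \rl{OpR} follow Simpson~\cite{Simpson04}.

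\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{ll}
\toprule
$([\alpha]R)$&$\dfrac{\Gamma,\alpha\doteq\ter\Rightarrow\sigma:\phi,\Delta\qquad\Gamma,(\alpha,\sigma)\xrightarrow{c}(Y,y)\Rightarrow y:[Y]\phi,\Delta}{\Gamma\Rightarrow\sigma:[\alpha]\phi,\Delta}$\\[2mm]
\rl{OpL}&$\dfrac{\{\Gamma,\ \theta_\rho\mathrm{Prem}(\rho),\ \gamma\doteq\theta_\rho\beta_\rho\Rightarrow\Delta\}_{\rho\text{ a rule for }f}}{\Gamma,(f_t(\vec\alpha),\sigma)\xrightarrow{t'}(\gamma,\sigma')\Rightarrow\Delta}$\\[3mm]
\rl{Sub}, $(\exists L)$&$\dfrac{\Gamma\Rightarrow\Delta}{\theta\Gamma\Rightarrow\theta\Delta}\qquad\qquad\dfrac{\Gamma,C[y/x]\Rightarrow\Delta}{\Gamma,\exists x\,C\Rightarrow\Delta}$\\[2mm]
\midrule
\rl{OpR}&$\theta\mathrm{Prem}(\rho)\Rightarrow\theta\mathrm{Con}(\rho)$\\
$([\alpha]L)$&$\sigma:[\alpha]\phi,\ (\alpha,\sigma)\xrightarrow{t}(\beta,\sigma')\Rightarrow\sigma':[\beta]\phi$\\
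$([\ter])$&$\sigma:[\ter]\phi\Rightarrow\sigma:\phi$\\
\rl{Eq}&$\cdot\Rightarrow\alpha\doteq\alpha\qquad\alpha\doteq\beta,\tau[\alpha/X]\Rightarrow\tau[\beta/X]\qquad t=t',\tau[t/x]\Rightarrow\tau[t'/x]$\\
\rl{End}&$f_t(\vec\alpha)\doteq\ter\Rightarrow\cdot\qquad(\ter,\sigma)\xrightarrow{t}(\beta,\sigma')\Rightarrow\cdot$\\
\rl{Wt}&$(\alpha,\sigma)\xrightarrow{t}(\beta,\sigma')\Rightarrow t\in\N^+$\\
\rl{Cnt}&$t\in\N\Rightarrow t\Downarrow\op{cnt}$\\
\bottomrule
\end{tabular}
\caption{Rules and Axioms of \DLx. In $([\alpha]R)$ and $(\exists L)$, the variables $Y,c,y$ are eigenvariables. A substitution $\theta$ acts on data and program variables and avoids capture.}
\label{tab:rules}
\end{table}

\subsection{Cyclic Proofs}

A \emph{preproof} is a finite rooted graph of sequents in which each node is the conclusion of a rule whose premises are its successors. Unfolding each path up to its first repeated node turns it into a tree with back-links, as in~\cite{Zhang26}.

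\begin{definition}[Progressive Derivation Traces]
A \emph{trace} along a path $\nu_0\nu_1\dots$ picks a formula $\tau_i$ of the form $\sigma:[\alpha]\phi$ from the right side of each $\nu_i$. At a \rl{Sub} step, $\tau_i=\theta\tau_{i+1}$. At any other step, either $\tau_{i+1}=\tau_i$, or the step enters the second premise of $([\alpha]R)$ with $\tau_i=\sigma:[\alpha]\phi$ and $\tau_{i+1}=y:[Y]\phi$ as displayed. A step of the last kind is \emph{progressive}. A preproof is a \emph{proof} if every infinite path has a tail that carries a trace with infinitely many progressive steps.
\end{definition}

\begin{remark}
In~\cite{Zhang26}, a left step on $\sigma:[\alpha]\phi$ also counts as progress when $\sigma\Downarrow\alpha$ is derivable. We cannot keep this clause. Let a program $a$ have just the transitions $(a,x)\to(a,x)$ and $(a,x)\to(\ter,x)$. Then termination finiteness and $\sigma\Downarrow a$ hold. Following the first transition forever would prove the invalid sequent $\sigma:[a]\true\Rightarrow\cdot$. We obtain diamond formulas from \rl{Cnt} instead.
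\end{remark}

\section{Case Studies}\label{sec:cases}

\subsection{Recursion, Concurrency and Replication}

The transition rules of~\cite{Zhang26} for while programs and regular programs are structural. Give each of the finitely many assignments and conditions in a formula its own operator, and let a world be the tuple of values of the variables used. A recursive procedure is an operator with a rule $(\op{q}_p,x)\to(\mathit{body},x)$. Table~\ref{tab:examples} shows further structural rules. The rule for replication is unguarded, and the rule for atomic blocks looks arbitrarily far ahead. Theorem~\ref{thm:complete} applies to every combination of these constructs, with the rules as written.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{c}
\toprule
$\dfrac{(X_1,x)\to(Y,y)}{(X_1;X_2,x)\to(Y;X_2,y)}\qquad\dfrac{X_1\doteq\ter}{(X_1;X_2,x)\to(X_2,x)}$\\
$\dfrac{(X_1,x)\to(Y,y)}{(X_1\parallel X_2,x)\to(Y\parallel X_2,y)}\quad
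\dfrac{(X_2,x)\to(Y,y)}{(X_1\parallel X_2,x)\to(X_1\parallel Y,y)}\quad
\dfrac{X_1\doteq\ter\quad X_2\doteq\ter}{(X_1\parallel X_2,x)\to(\ter,x)}$\\
$\dfrac{(X\parallel{!X},x)\to(Y,y)}{(!X,x)\to(Y,y)}\qquad(!X,x)\to(\ter,x)$\\
$\dfrac{X\doteq\ter}{(\op{atom}(X),x)\to(\ter,x)}\qquad
\dfrac{(X,x)\to(Y,z)\quad(\op{atom}(Y),z)\to(Y',y)}{(\op{atom}(X),x)\to(\ter,y)}$\\
\bottomrule
\end{tabular}
\caption{Sequence, Interleaving, Replication and Atomic Blocks}
\label{tab:examples}
\end{table}

\subsection{Deriving Compositional Rules}

The law for sequential composition is lifted from first-order dynamic logic in~\cite{Zhang26}. Here it has a cyclic proof. Apply $([\alpha]R)$ to
\[
\nu\df\bigl(Z\doteq X_1;X_2,\ \ z:[X_1][X_2]F\ \Rightarrow\ z:[Z]F\bigr),
\]
with $z$ not free in $F$. The first premise closes by \rl{Eq} and \rl{End}. In the second we have a transition $(X_1;X_2,z)\to(Z',z')$, and \rl{OpL} gives two cases. If $X_1\doteq\ter$, $Z'\doteq X_2$ and $z'=z$, use $([\ter])$. Otherwise $(X_1,z)\to(Y,z')$ and $Z'\doteq Y;X_2$. Then $([\alpha]L)$ gives $z':[Y][X_2]F$, and weakening and \rl{Sub} lead back to $\nu$. The formula on the right yields a progressive trace.

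More generally, a Hoare-style rule with first-order assertions is an alternation-free sequent
\[
\{F_1\}\alpha_1\{F_1'\},\ \dots,\ \{F_n\}\alpha_n\{F_n'\}\ \Rightarrow\ \{F\}\alpha\{F'\},
\]
in which the programs may contain program variables. By Theorems~\ref{thm:sound} and~\ref{thm:complete}, it is provable iff it holds in all models.

\subsection{Instantiation by an Arbitrary Definable Semantics}

Some semantics inspect the syntax of programs, for instance through a structural congruence. They are covered after a change of presentation. Number the operators, code $\ter$ by $\tup{\,}$, and code $f_a(\alpha_1,\dots,\alpha_r)$ by $\tup{\#f,a,e_1,\dots,e_r}$, where $e_i$ codes $\alpha_i$.

\begin{proposition}\label{prop:universal}
Let $\mathbf P_0$ be the set of terms built from $\ter$ and finitely many operators, with parameters in $A$. Let $\star\in A$ be a definable element. Let $\leadsto$ be a relation on $\mathbf P_0\times(A\setminus\{\star\})$ that is definable under this coding and has no step from $\ter$. Then there is a language in whose standard model the transitions from $\mathbf P_0\times(A\setminus\{\star\})$ are, up to weights, exactly those of $\leadsto$.
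\end{proposition}

\begin{proof}
Let $\mathit{Step}(e,x,e',y)$ define $\leadsto$. Besides the auxiliary operators, add $\op{quo}$ and $\op{unq}$. Take the following rules, where $f$ ranges over the given operators:
\begin{gather*}
\frac{X\doteq\ter}{(\op{quo}(X),\star)\to(\ter,\tup{\,})}\qquad
\frac{(X,\star)\to(Y,e)}{(\op{quo}(X),\star)\to(\ter,e)}\qquad
\frac{\{(\op{quo}(X_i),\star)\to(Y_i,e_i)\}_i}{(f_p(\vec X),\star)\to(\ter,\tup{\#f,p,\vec e\,})}\\[1mm]
(\op{unq},\tup{\,})\to(\ter,\star)\qquad
\frac{\{(\op{unq},e_i)\to(Y_i,\star)\}_i}{(\op{unq},\tup{\#f,a,\vec e\,})\to(f_a(\vec Y),\star)}\\[1mm]
\frac{(f_p(\vec X),\star)\to(Y_1,e)\qquad(\op{unq},e')\to(Y_2,\star)\qquad\mathit{Step}(e,x,e',y)}{(f_p(\vec X),x)\to(Y_2,y)}.
\end{gather*}
The last rule never applies at $x=\star$. Let $\alpha\in\mathbf P_0$ have code $e$. By induction on $\alpha$, the only successor of $(\op{quo}(\alpha),\star)$, and of $(\alpha,\star)$ if $\alpha\ne\ter$, is $(\ter,e)$. Likewise the only successor of $(\op{unq},e)$ is $(\alpha,\star)$. Hence the last rule gives exactly the steps of $\leadsto$.
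\end{proof}

Over $\N$ every recursively enumerable relation is definable. So the proposition covers reduction in the $\pi$-calculus with replication, which~\cite{Zhang26} names as an exception to expression finiteness.

\section{Analysis of Soundness and Completeness of \DLx}\label{sec:analysis}

We fix a language over the arithmetical structure $\A$.

\subsection{Soundness of \DLx}

\begin{theorem}[Soundness]\label{thm:sound}
Every provable sequent is valid in every model.
\end{theorem}

\begin{proof}
Suppose that a valuation in some model falsifies the root of a proof. If $\tau=\sigma:[\alpha]\phi$ is false under $\lm$, let $d(\lm,\tau)$ be the least length of an execution from $(\lm(\alpha),\lm(\sigma))$ that terminates in a world where $\phi$ fails.

All axioms are valid; for \rl{Cnt}, use induction on the value of $t$. So a falsified node is not an axiom, and we choose a falsified premise as follows. At \rl{Sub}, compose $\lm$ with $\theta$. This preserves the truth values and the values $d$ of corresponding formulas. At $([\alpha]R)$, take the first premise if $d=0$ for the target formula. Otherwise let $Y,c,y$ denote the first step of a shortest execution as above. This falsifies the second premise, and $d$ is smaller for $y:[Y]\phi$. At \rl{OpL}, use the rule and the witnesses given by Definition~\ref{def:model}. At $(\exists L)$, choose a witness. At a classical rule, keep $\lm$.

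Eigenvariables are not free in the conclusion, so a formula that is copied keeps its truth value and its value $d$. We obtain an infinite path. Along any trace on it, $d$ never increases, and it drops at each progressive step. So no trace progresses infinitely often, a contradiction.
\end{proof}

\subsection{Completeness of \DLx}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\A$ be arithmetical, and let the language consist of finitely many positive structural rules, including those of Table~\ref{tab:aux}.
\begin{enumerate}
\item Every concrete sequent that is valid in the standard model is provable.
\item Every alternation-free sequent that is valid in all free models is provable.
\end{enumerate}
\end{theorem}

\textbf{Main Idea for Proving the Completeness}. We derive two induction principles from cyclic proofs. With them we prove, inside the calculus, that tests decompose along every program and that modalities reduce to tests. This turns a concrete formula into a first-order one. It turns an existential formula into a first-order condition on tests passed by the program variables. Implications between such conditions are then checked in one canonical free model.

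\textbf{Reasoning inside the Calculus}. A sequent \emph{follows from} a set $\mathcal H$ of sequents if it is the root of a finite derivation without \rl{Sub} whose leaves are provable or lie in $\mathcal H$. Eigenvariables are always chosen different from all variables named so far.

We describe such derivations in words. To \emph{have} $\tau$ means that $\tau$ is on the left of the current sequent. Besides the classical rules, we use three kinds of steps:
\begin{itemize}
\item a cut with an instance of a provable sequent or with a member of $\mathcal H$; this includes all first-order facts about $\A$, by \rl{Ter}, and the replacement of equals, by \rl{Eq};
\item a finite case distinction, by \rl{Cut};
\item the naming of witnesses by eigenvariables, by $(\exists L)$, \rl{OpL} or $([\alpha]R)$.
\end{itemize}
We write $\Theta\eqv\Theta'$ if each side is obtained from the other in this way, in any context and for arbitrary terms. ``For some'' introduces eigenvariables when it is assumed, and is witnessed by terms when it is derived.

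The logic has no quantifiers over dynamic formulas, but they can be encoded. For a first-order $H$ and variables $\vec u$ not free in the $\psi_i$, put
\[
\exists\vec u\,(H;\ u_1:\psi_1,\dots,u_k:\psi_k)\ \df\ 0:\dia{\op{any}}\Bigl(H[(\w)_1/u_1,\dots,(\w)_k/u_k]\wedge\bigwedge_i\dia{\op{pr}_i}\psi_i\Bigr).
\]
Note that $\alpha\pass u$ has the form $u:\psi$.

\begin{lemma}[Unfolding]\label{lem:unfold}\leavevmode
\begin{enumerate}
\item $\sigma:\dia\alpha\psi\eqv$ either $\alpha\doteq\ter$ and $\sigma:\psi$, or $(\alpha,\sigma)\xrightarrow{c}(Y,y)$ and $y:\dia Y\psi$ for some $Y,c,y$.
\item $\exists\vec u\,(H;\ u_1:\psi_1,\dots,u_k:\psi_k)\eqv H$ and all $u_i:\psi_i$, for some $\vec u$.
\item $\sigma:\neg[\alpha]\phi\eqv\sigma:\dia\alpha\neg\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Induction]\label{lem:ind}
Let $\Gamma_j\Rightarrow\Delta_j$ be finitely many sequents.
\begin{enumerate}
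\item \textup{(On runs.)} Let $Z,z$ not be free in $\psi$, and let $Z',z',c$ be new. Let $\mathcal H$ consist of all $\theta\Gamma_i\Rightarrow\theta\Delta_i$ with $\theta Z=Z'$, $\theta z=z'$ and $\theta\psi=\psi$. Suppose that, for every $j$, the sequent $Z\doteq\ter,\ z:\psi,\ \Gamma_j\Rightarrow\Delta_j$ is provable and
\[
(Z,z)\xrightarrow{c}(Z',z'),\ z':\dia{Z'}\psi,\ \Gamma_j\Rightarrow\Delta_j
\]
follows from $\mathcal H$. Then every $z:\dia Z\psi,\ \Gamma_j\Rightarrow\Delta_j$ is provable.
\item \textup{(On a measure.)} Let $\mu$ be a data term with values in $\N$. Suppose that every $\Gamma_j\Rightarrow\Delta_j$ follows from the set of all sequents $\theta\mu<\mu,\ \theta\Gamma_i\Rightarrow\theta\Delta_i$. Then every $\Gamma_j\Rightarrow\Delta_j$ is provable.
\end{enumerate}
\end{lemma}

\textbf{Decomposition of Tests}. The partial operation $\sqcap$ merges two tests:
\[
\tick\sqcap\tick=\tick,\qquad\live\sqcap T=T\sqcap\live=T\ \ (T\ne\tick),\qquad P\sqcap Q=P\with Q\ \ (P,Q\text{ proper}).
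\]
It is undefined if exactly one argument is $\tick$. A statement that mentions $T\sqcap U$ includes that it is defined. Then $\wt{T\sqcap U}=\wt T+\wt U$. On vectors, $\sqcap$ and $\pass$ act componentwise, and $\wt{\vec U}$ is the sum of the weights. A vector is \emph{blank} if all its entries are $\tick$ or $\live$.

\begin{lemma}[Observer]\label{lem:obs}
For tests $T,U$, proper tests $P,Q$ and $c\in\N^+$:
\begin{enumerate}
\item $\alpha\pass\tick\eqv\alpha\doteq\ter$, and $\alpha\pass\live\eqv\alpha\ndoteq\ter$. In particular, $\vec\alpha\pass\vec B$ for some blank $\vec B$.
\item $\alpha\pass(a,c,b)T\eqv(\alpha,a)\xrightarrow{c}(Y,b)$ and $Y\pass T$ for some $Y$.
\item $\alpha\pass P\with Q\eqv\alpha\pass P$ and $\alpha\pass Q$.
\item From $\alpha\pass P$ we obtain $\alpha\ndoteq\ter$.
\item $\alpha\pass T\sqcap U\eqv\alpha\pass T$ and $\alpha\pass U$.
\end{enumerate}
\end{lemma}

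The next lemma is the key step. It is the only place where the rules of the given language are analyzed.

\begin{lemma}[Decomposition]\label{lem:dec}
Let the list $\vec V$ contain the program variables of $\alpha$. There is a first-order formula $D_\alpha(T,\vec U)$, which implies that $T$ and all $U_i$ are tests, such that for tests $T$
\[
\alpha\pass T\eqv D_\alpha(T,\vec U)\text{ and }\vec V\pass\vec U\text{ for some }\vec U.
\]
\end{lemma}

Define $\mathit{Run}$ inductively: $\mathit{Run}(z,\tick,z)$ holds, and $\mathit{Run}(z',T,y)$ implies $\mathit{Run}(z,(z,c,z')T,y)$ for $c\in\N^+$.

\begin{lemma}[Runs]\label{lem:run}
$\sigma:\dia\alpha\psi\eqv\mathit{Run}(\sigma,T,y)$, $\alpha\pass T$ and $y:\psi$, for some $T,y$.
\end{lemma}

\textbf{Normal Forms}. Fix a list $\vec X$ of program variables. A first-order formula $H(\vec U)$, possibly with further free data variables, \emph{represents} $\Theta$ if it implies that all $U_i$ are tests, and
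\[
\Theta\eqv H(\vec U)\text{ and }\vec X\pass\vec U\text{ for some }\vec U.
\]
A first-order $C$ is represented by ``$C$ and $\vec U$ is blank''. Representable statements are closed under ``or'' and under ``for some $v$'' with $v$ a data variable. By Lemma~\ref{lem:obs}(5) they are also closed under ``and'': take
\[
\exists\vec U^1\vec U^2\,\bigl(H_1(\vec U^1)\wedge H_2(\vec U^2)\wedge\vec U=\vec U^1\sqcap\vec U^2\bigr).
\]

\begin{lemma}[Normal Forms]\label{lem:nf}
Let $\vec X$ contain the program variables of $\phi$. If $\phi$ is concrete, then $\sigma:\phi$ is provably equivalent to a first-order formula. If $\phi$ is existential, then $\sigma:\phi$ is representable. If $\phi$ is universal, then $\sigma:\neg\phi$ is representable.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:unfold}(3), \ref{lem:run} and~\ref{lem:dec} and the closure properties, we have:
\begin{quote}
$(\dagger)$ if $y:\neg\psi$ is representable for a new variable $y$, then so is $\sigma:\neg[\alpha]\psi$.
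\end{quote}
First let $\vec X$ be empty. Then ``representable'' means ``provably equivalent to a first-order formula'', and this is preserved by negation. The first claim follows by induction on $\phi$, using \rl{Ter} for $\sigma:F$ and $(\dagger)$ for boxes.

The other two claims follow by simultaneous induction on the generation of the two classes. Concrete formulas are covered by the first claim. Negation needs only the classical rules. A conjunction uses closure under ``and'' if it is existential, and under ``or'' if it is universal. A box uses $(\dagger)$.
\end{proof}

\textbf{The Canonical Model}. The \emph{conjuncts} of $P\with Q$ are those of $P$ and those of $Q$. Any other test is its own only conjunct. Let $\Vdash$ be the least relation on tests such that
\begin{itemize}
\item $\tick\Vdash\tick$, and $T\Vdash\live$ for $T\ne\tick$;
\item $T\Vdash P\with Q$ if $T\Vdash P$ and $T\Vdash Q$;
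\item $T\Vdash(a,c,b)U'$ if $T$ has a conjunct $(a,c,b)T'$ with $T'\Vdash U'$.
\end{itemize}
This relation is definable. Put $k_\tick=\ter$, and take a new constant $k_T$ for every other test $T$. Give it a transition $(k_T,a)\xrightarrow{c}(k_{T'},b)$ for each conjunct $(a,c,b)T'$ of $T$. Let $\mathcal C$ be the free model over these constants.

\begin{lemma}\label{lem:canon}
For tests $T,U$, the program $k_T$ passes $U$ in $\mathcal C$ iff $T\Vdash U$. Moreover $T\Vdash T$, and the sequent $T\Vdash U,\ X\pass T\Rightarrow X\pass U$ is provable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(1) By Lemma~\ref{lem:nf}, each member of the sequent is provably equivalent to a first-order formula. By Theorem~\ref{thm:sound}, these equivalences hold in the standard model. So the sequent of first-order formulas is valid, and it is an instance of \rl{Ter}. Cuts give the original sequent.

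(2) The rules for $\neg$ and $\wedge$ preserve validity from conclusion to premises. They therefore reduce the claim to a sequent $\Gamma\Rightarrow\Delta$ whose formulas are all universal. Let $\vec X$ list its program variables. By Lemma~\ref{lem:nf}, some $H(\vec T)$ represents the conjunction of the negated members of $\Delta$, and some $H'(\vec U)$ represents the disjunction of the negated members of $\Gamma$. We claim that
\begin{equation}\label{eq:key}
\A\models H(\vec T)\to\exists\vec U\Bigl(H'(\vec U)\wedge\bigwedge_iT_i\Vdash U_i\Bigr).
\end{equation}
Fix values of the data variables that satisfy $H(\vec T)$, and interpret $X_i$ as $k_{T_i}$ in $\mathcal C$. By Lemma~\ref{lem:canon}, $\vec X\pass\vec T$ holds. By soundness, all members of $\Delta$ are false. The sequent is valid in $\mathcal C$, so some member of $\Gamma$ is false. By soundness again, there is $\vec U$ with $H'(\vec U)$ and $\vec X\pass\vec U$. Lemma~\ref{lem:canon} gives $T_i\Vdash U_i$ for all $i$. This proves~\eqref{eq:key}.

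Now reason inside the calculus. Assume the negations of all members of $\Delta$, and name $\vec T$ with $H(\vec T)$ and $\vec X\pass\vec T$. By \rl{Ter} and $(\exists L)$, name $\vec U$ as in~\eqref{eq:key}. Lemma~\ref{lem:canon} gives $\vec X\pass\vec U$. Together with $H'(\vec U)$, this yields the negation of some member of $\Gamma$. Hence $\Gamma\Rightarrow\Delta$ is provable.
\end{proof}

\subsection{Limits of Completeness}

Call a calculus \emph{effective} if its theorems are recursively enumerable in the first-order theory of the data. For a finite vocabulary \DLx\ is effective, since the trace condition is an inclusion between B\"uchi automata and so is decidable (cf.~\cite{BS11}).

\begin{proposition}\label{prop:limits}
In each of the following cases there is a finite rule set for which no effective calculus proves exactly the valid sequents of the stated kind.
\begin{enumerate}
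\item The data structure has two elements, the rules are positive structural rules without weights, and the sequents are concrete.
\item The data structure is $\N$, stratified negative premises $(\beta,x)\not\to$ are allowed, and the sequents are concrete.
\item The data structure is $\N$, the rules are positive structural rules, and the sequents have the form $0:[\op{any}]\dia X\true\Rightarrow\sigma\Downarrow\alpha$, with validity in all free models.
\end{enumerate}
\end{proposition}

Finite structures are expressive in the sense of Cook~\cite{Cook78}. So by (1), ``arithmetical'' cannot be weakened to ``expressive''. The argument for (1) is Clarke's~\cite{Clarke79}.

\section{Related Work}\label{sec:related}

\textbf{Generalizations of Dynamic Logic}. The labeled modalities and the rules \rl{Ter} and \rl{Sub} come from~\cite{Zhang26,Zhang24}. Zhang's later process logic~\cite{Zhang26b} is complete relative to arithmetic and treats temporal formulas, but only for regular programs. The logic of~\cite{AMP24} takes an operational semantics as a parameter and covers concurrency. It is propositional and uses non-wellfounded proofs. The work~\cite{TUPB25} combines dynamic logics and transfers relative completeness from the components.

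\textbf{Logics based on Cyclic Proofs}. Soundness by infinite descent and the simulation of induction by cycles are standard~\cite{BS11}. Our trace condition follows Docherty and Rowe~\cite{DR19}, and a natural-valued measure of counterexamples also appears in~\cite{Zhang26b}. Complete cyclic Hoare logics for while programs are given in~\cite{BLDO25}. Kozen and Tiuryn~\cite{KT01} derive all valid Hoare rules for propositional regular programs. Theorem~\ref{thm:complete}(2) is a first-order analogue for every language in our format.

\textbf{Sequent Calculi for Processes}. The closest proof system is Simpson's~\cite{Simpson04}. From it we take program variables, left and right rules generated by the operational rules, and algebraic models. Simpson proves completeness for Hennessy--Milner logic over any GSOS language, where a formula inspects only boundedly many steps. Extensions with fixed points are studied by Dam and Gurov~\cite{DG02}, and Sch\"opp and Simpson~\cite{SS02} prove completeness for context-free processes. Our theorem concerns unbounded executions in Turing-complete concurrent languages, and is necessarily relative to an oracle.

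\textbf{Testing and Modal Decomposition}. Testing modal properties by contexts that copy a process goes back to~\cite{Abramsky87,GV92}. Letting the world change between observed steps is the idea of transition traces~\cite{Brookes96}. Decomposition of modal formulas along operational rules is due to Larsen and Xinxin~\cite{LX91}, and was extended to richer formats, including lookahead, in~\cite{FGW06,FG17}. Those are semantic theorems. Lemma~\ref{lem:dec} adds that, with weights, the decomposition for all tests at once has a finite proof inside the program logic.

\textbf{Reachability Logics}. One-path and all-path reachability logic~\cite{RSCM13,SCM19} are language-independent and relatively complete. They concern partial correctness, and their oracle is the theory of the configuration model, which includes program syntax. Theorem~\ref{thm:complete} also covers the existence of terminating runs, nested modalities, and program variables that range over arbitrary behaviours. The reduction of concrete formulas to first-order ones follows the pattern of Cook and Harel~\cite{Cook78,Harel79}.

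\section{Conclusion \& Future Work}\label{sec:conclusion}

Over arithmetical data, one fixed extension of \DLp\ is sound for every finite set of positive structural rules. It is relatively complete for concrete sequents and for alternation-free sequents. No condition on runs or loops is needed, and one axiom replaces the termination oracle. We have not determined for which languages the observer can be omitted. It also remains to find restricted forms of negative premises that admit a direct decomposition, and to treat probabilistic transitions.

\appendix
\section{Other Propositions and Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
(1) From left to right, apply $(\neg L)$ and $([\alpha]R)$. In the first premise, $(\neg R)$ puts $\sigma:\psi$ on the left. In the second, $y:[Y]\neg\psi$ is on the right, so a cut puts $y:\dia Y\psi$ on the left. From right to left, apply $(\neg R)$. Then use \rl{Eq} and $([\ter])$ in the first case, and $([\alpha]L)$ in the second.

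With \rl{End}, it follows that $\sigma:\dia\ter\psi\eqv\sigma:\psi$. With \rl{OpL} and \rl{OpR} as well, $\sigma:\dia{f_t(\vec\alpha)}\psi$ is equivalent to the statement that some rule for $f$ applies, with a target $(\beta,y)$ such that $y:\dia\beta\psi$. We call this \emph{executing one step}.

(2) Executing one step shows that $\sigma:\dia{\op{any}}\psi$ is equivalent to $y:\psi$ for some $y$, and that $y:\dia{\op{pr}_i}\psi$ is equivalent to $(y)_i:\psi$. Take $u_i=(y)_i$ in one direction and $y=\tup{u_1,\dots,u_k}$ in the other.

(3) Let $(\phi_1,\phi_2)$ be $(\phi,\neg\neg\phi)$ or $(\neg\neg\phi,\phi)$. It suffices to prove $z:[Z]\phi_1\Rightarrow z:[Z]\phi_2$ for new $Z,z$. Apply $([\alpha]R)$. The first premise closes by \rl{Eq}, $([\ter])$ and the classical rules. In the second, $([\alpha]L)$ and weakening give $y:[Y]\phi_1\Rightarrow y:[Y]\phi_2$, and \rl{Sub} leads back to the root. The formula on the right progresses on this cycle.
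\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
(1) By $(\neg L)$ it suffices to prove the sequents $\nu_j\df(\Gamma_j\Rightarrow z:[Z]\neg\psi,\Delta_j)$. Apply $([\alpha]R)$ to $\nu_j$, with eigenvariables $Z',c,z'$. The first premise is provable by $(\neg R)$ and the first assumption. The second premise has $\tau'\df z':[Z']\neg\psi$ on the right. Cut on $z':\dia{Z'}\psi$. One branch closes by $(\neg R)$ and \rl{ax}. The other is the root of the given finite derivation, with $\tau'$ added on the right.

Add $\tau'$ to every node of that derivation. It remains a derivation, because it has no \rl{Sub} step and its eigenvariables are not free in $\tau'$. Provable leaves remain provable by weakening, and we attach their proofs. A leaf $\theta\Gamma_i\Rightarrow\theta\Delta_i$ from $\mathcal H$ becomes $\theta\nu_i$, and we link it to $\nu_i$ by \rl{Sub}.

An infinite path in this graph either ends up in an attached proof or visits the nodes $\nu_j$ infinitely often. In the second case, $z:[Z]\neg\psi$ and $\tau'$ form a trace that progresses after each visit.

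(2) Choose $Z,z,Z',z',c$ that occur neither in $\mu$ nor in the given derivations. Apply (1), with $\psi=\true$, to the sequents
\[
Z\doteq\op{cnt},\ \mu<z,\ \Gamma_j\Rightarrow\Delta_j,
\]
where $<$ is the order of $\N$. The base case closes by \rl{Eq} and \rl{End}. In the step, \rl{OpL} gives two cases. The case $z=0$ contradicts $\mu<z$. In the other, $Z'\doteq\op{cnt}$, $z'\in\N$ and $z=z'+1$, so $\mu\le z'$.

Add $Z'\doteq\op{cnt}$ and $\mu\le z'$ to the left of every node of the given derivation of $\Gamma_j\Rightarrow\Delta_j$. At a hypothesis leaf we have $\theta\mu<\mu\le z'$. So this leaf follows from
\[
Z'\doteq\op{cnt},\ \theta\mu<z',\ \theta\Gamma_i\Rightarrow\theta\Delta_i.
\]
This is a member of $\mathcal H$: redefine $\theta$ to send $Z,z$ to $Z',z'$.

Thus $z\Downarrow Z,\ Z\doteq\op{cnt},\ \mu<z,\ \Gamma_j\Rightarrow\Delta_j$ is provable. Substitute $\op{cnt}$ for $Z$ and $\mu+1$ for $z$, and cut with \rl{Cnt}, \rl{Eq} and \rl{Ter}.
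\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
The equivalences in (1) and (2) are obtained by executing one step, since only one rule for $\op{obs}$ matches each form of test. The blank vector comes from a case distinction on the formulas $\alpha_i\doteq\ter$.

For (3), executing one step reduces the claim to
\[
z\Downarrow\op{then}_p(X_1,X_2)\eqv z\Downarrow X_1\text{ and }p\Downarrow X_2.
\]
From left to right, use induction on runs, with $\psi=\true$, for the two sequents
\[
Z\doteq\op{then}_p(X_1,X_2)\Rightarrow z\Downarrow X_1,\qquad Z\doteq\op{then}_p(X_1,X_2)\Rightarrow p\Downarrow X_2.
\]
The base case closes by \rl{End}. In the step, \rl{OpL} gives two cases. In the first, $(X_1,z)\to(Y,z')$ and $Z'\doteq\op{then}_p(Y,X_2)$. The hypotheses, with $Y$ for $X_1$, give $z'\Downarrow Y$ and $p\Downarrow X_2$, and Lemma~\ref{lem:unfold}(1) gives $z\Downarrow X_1$. In the second, $X_1\doteq\ter$, $Z'\doteq X_2$ and $z'=p$. Then $z\Downarrow X_1$ is immediate, and $p\Downarrow X_2$ follows from $z'\Downarrow Z'$.

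From right to left, use induction on runs for $p\Downarrow X_2\Rightarrow z\Downarrow\op{then}_p(Z,X_2)$. The base case uses the second rule for $\op{then}$. The step uses the hypothesis, \rl{Wt} and the first rule.

(4) Use induction on the measure $\wt P$, with a variable in place of $\alpha$. If $P=(a,c,b)T$, apply (2) and \rl{End}. If $P=P_1\with P_2$, apply (3) and the hypothesis for $P_1$.

(5) Distinguish the forms of $T$ and $U$. If exactly one is $\tick$, both sides fail, by (1) and (4). If both are $\tick$ or both are $\live$, there is nothing to show. If one is $\live$ and the other is proper, use (1) and (4). If both are proper, use (3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
\emph{Part I: the formulas.} We define a relation $D_f(p,T,U_1,\dots,U_r)$ for each operator $f$. In terms of these relations, $D_\alpha(T,\vec U)$ is defined by recursion on $\alpha$, with $\vec U$ indexed by $\vec V$.
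\begin{itemize}
\item For $\alpha=V_i$: $T$ is a test, $U_i=T$, and all other entries are $\tick$ or $\live$.
\item For $\alpha=\ter$: $T=\tick$ and $\vec U$ is blank.
\item For $\alpha=f_t(\alpha_1,\dots,\alpha_r)$: there are $\vec S,\vec U^1,\dots,\vec U^r$ and a blank $\vec B$ such that $D_f(t,T,\vec S)$, $D_{\alpha_i}(S_i,\vec U^i)$ for all $i$, and $\vec U=\vec B\sqcap\vec U^1\sqcap\dots\sqcap\vec U^r$ (bracketed to the left).
\end{itemize}
The $D_f$ are the least relations such that $D_f(p,T,\vec U)$ holds for a test $T$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T=\live$ and $\vec U$ is blank.
\item[(b)] $T=P\with Q$, and $\vec U=\vec U^1\sqcap\vec U^2$ with $D_f(p,P,\vec U^1)$ and $D_f(p,Q,\vec U^2)$.
\item[(c)] $T=(x,c,y)T'$, and there are a rule for $f$ as in Definition~\ref{def:rule}, values of its other data variables that satisfy $C$, and vectors $\vec W^j$ indexed by $\vec V^j$ for $0\le j\le m$, such that $\vec U=\vec W^0$ and:
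\begin{enumerate}
\item[(c1)] $\vec W^m=\vec W\sqcap\vec B$, where $D_\beta(T',\vec W)$ holds and $\vec B$ is a blank vector with entry $\tick$ at each guard $V\doteq\ter$ of $G$ and entry $\live$ at each guard $V\ndoteq\ter$;
\item[(c2)] for $1\le j\le m$, if $\vec W^j=(\vec W',S_j)$ and $T_j\df(x_j,c_j,y_j)S_j$, then $\vec W^{j-1}=\vec W'\sqcap\vec W''$ for some $\vec W''$ with $D_{\beta_j}(T_j,\vec W'')$.
\end{enumerate}
Here $D_\beta$ refers to the list $\vec V^m$, and $D_{\beta_j}$ to the list $\vec V^{j-1}$.
\end{enumerate}
After expanding $D_\beta$ and $D_{\beta_j}$, these are finitely many clauses with finitely many premises. So the $D_f$ are definable, and ``$D_f$ holds iff (a), (b) or (c) holds'' is a first-order fact about $\A$.

\emph{Part II: weights.} We claim that
\begin{equation}\label{eq:w1}
D_f(p,T,\vec U)\ \text{ implies }\ \wt{\vec U}\le\wt T,\qquad\text{and likewise for }D_\alpha.
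\end{equation}
The bound for $D_\alpha$ follows by recursion on $\alpha$ from the bound for the tuples of the $D_f$ that it uses. For $D_f$, use induction on the generation. Cases (a) and (b) are immediate. In case (c), downward induction on $j$ gives
\begin{equation}\label{eq:w2}
\wt{\vec W^j}\le\wt{T'}+\sum_{i>j}c_i,\qquad\text{and hence}\qquad\wt{T_j}\le\wt{T'}+\sum_{i\ge j}c_i<\wt{T'}+c=\wt T.
\end{equation}
The first bound for $j=0$ proves~\eqref{eq:w1}. Note that~\eqref{eq:w2} for an index $j$ uses only (c1) and the conditions (c2) with larger index.

\emph{Part III: the cyclic proof.} We apply Lemma~\ref{lem:ind}(2), with $\mu=\wt T$, to the following two sequents for all operators $f$ together:
\begin{gather*}
T\text{ is a test},\ f_p(\vec X)\pass T\ \Rightarrow\ \exists\vec U\,\bigl(D_f(p,T,\vec U);\ \vec X\pass\vec U\bigr),\tag{$f^{\rightarrow}$}\\
D_f(p,T,\vec U),\ \vec X\pass\vec U\ \Rightarrow\ f_p(\vec X)\pass T.\tag{$f^{\leftarrow}$}
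\end{gather*}
The hypotheses give the following for each fixed program $\alpha$.
\begin{quote}
$(*)$ For a test $S$ with $\wt S<\wt T$: \ $\alpha\pass S\eqv D_\alpha(S,\vec U)$ and $\vec V\pass\vec U$ for some $\vec U$.
\end{quote}
This is shown by recursion on $\alpha$. For variables and $\ter$, use Lemma~\ref{lem:obs}(1),(4). For $\alpha=g_t(\vec\alpha)$, use the instances of $(g^{\rightarrow})$ and $(g^{\leftarrow})$ at $t,\vec\alpha,S$, with Lemma~\ref{lem:unfold}(2). By~\eqref{eq:w1}, the tests $S_i$ with $D_g(t,S,\vec S)$ have weight at most $\wt S$. So $(*)$ applies to each $\alpha_i$ and $S_i$. Merge or split the resulting vectors by Lemma~\ref{lem:obs}(1),(5). Only finitely many hypotheses are used.

\textbf{Case for $(f^{\rightarrow})$.} The case $T=\tick$ closes by Lemma~\ref{lem:obs}(1) and \rl{End}. For $T=\live$, take a blank vector passed by $\vec X$, and use (a). For $T=P\with Q$, use Lemma~\ref{lem:obs}(3), apply the hypotheses to $P$ and $Q$, merge the two vectors, and use (b).

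Let $T=(x,c,y)T'$. By Lemma~\ref{lem:obs}(2), there is $Y$ with $(f_p(\vec X),x)\xrightarrow{c}(Y,y)$ and $Y\pass T'$. By \rl{OpL} we have, for some rule, its premises, its guards, its condition $C$, and $Y\doteq\beta$. So $\beta\pass T'$, and $(*)$ gives $\vec W$ with $D_\beta(T',\vec W)$ and $\vec V^m\pass\vec W$. Take a blank $\vec B$ with $\vec V^m\pass\vec B$. It agrees with $G$, since the guards hold. Thus $\vec W^m=\vec W\sqcap\vec B$ satisfies (c1), and $\vec V^m\pass\vec W^m$.

For $j=m,\dots,1$, suppose that we have $\vec V^j\pass\vec W^j$, where $\vec W^j=(\vec W',S_j)$. The $j$th premise and $Y_j\pass S_j$ give $\beta_j\pass T_j$, by Lemma~\ref{lem:obs}(2). By~\eqref{eq:w2}, $(*)$ applies. It gives $\vec W''$ with $D_{\beta_j}(T_j,\vec W'')$ and $\vec V^{j-1}\pass\vec W''$. Then $\vec W^{j-1}=\vec W'\sqcap\vec W''$ satisfies (c2), and $\vec V^{j-1}\pass\vec W^{j-1}$. At the end we have $\vec X\pass\vec W^0$, and $D_f(p,T,\vec W^0)$ by (c).

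\textbf{Case for $(f^{\leftarrow})$.} By \rl{Ter} and $(\exists L)$, distinguish the cases (a), (b), (c), and name their witnesses. In (a), use \rl{End} and Lemma~\ref{lem:obs}(1). In (b), split $\vec U$ by Lemma~\ref{lem:obs}(5), apply the hypotheses to $P$ and $Q$, and use Lemma~\ref{lem:obs}(3).

In (c), we have $\vec V^0\pass\vec W^0$. For $j=1,\dots,m$, suppose that we have named $Y_1,\dots,Y_{j-1}$ so that the first $j-1$ premises and $\vec V^{j-1}\pass\vec W^{j-1}$ hold. By (c2) and Lemma~\ref{lem:obs}(5), $\vec V^{j-1}$ passes both $\vec W'$ and $\vec W''$. By~\eqref{eq:w2} and $(*)$, $\beta_j\pass T_j$. Lemma~\ref{lem:obs}(2) now names $Y_j$ such that the $j$th premise and $Y_j\pass S_j$ hold. So $\vec V^j\pass\vec W^j$.

At the end, $\vec V^m$ passes $\vec B$ and $\vec W$, by (c1). The first gives the guards. The second gives $\beta\pass T'$, by $(*)$. Now \rl{OpR} gives $(f_p(\vec X),x)\xrightarrow{c}(\beta,y)$, and Lemma~\ref{lem:obs}(2) gives $f_p(\vec X)\pass T$.

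Hence all the sequents $(f^{\rightarrow})$ and $(f^{\leftarrow})$ are provable. The argument for $(*)$ now works without a bound on the weight, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We prove both directions for new variables $Z,z$, and then substitute $\alpha,\sigma$. From left to right, use induction on runs for
\[
\cdot\Rightarrow\exists T,y\,\bigl(\mathit{Run}(z,T,y);\ Z\pass T,\ y:\psi\bigr).
\]
In the base case take $T=\tick$ and $y=z$. In the step, the hypothesis gives $T',y$ for $Z',z'$. Take $T=(z,c,z')T'$, using \rl{Wt} and Lemma~\ref{lem:obs}(2).

From right to left, use induction on the measure $\wt T$ for
\[
\mathit{Run}(z,T,y),\ Z\pass T,\ y:\psi\Rightarrow z:\dia Z\psi.
\]
If $T=\tick$ and $y=z$, then $Z\doteq\ter$ and $z:\psi$. Otherwise $T=(z,c,z')T'$ with $\mathit{Run}(z',T',y)$. Lemma~\ref{lem:obs}(2) gives $Y$ with $(Z,z)\xrightarrow{c}(Y,z')$ and $Y\pass T'$, and the hypothesis gives $z':\dia Y\psi$. In both cases Lemma~\ref{lem:unfold}(1) concludes.
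\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:canon}]
By soundness, the equivalences of Lemma~\ref{lem:obs}(1)--(3) hold in $\mathcal C$. For the programs $k_T$ they are exactly the clauses of $\Vdash$. So the first claim follows by induction on $U$.

We show $T\Vdash T$ by induction on $T$. It is clear for $\tick$ and $\live$. If $T$ is proper, each conjunct $(a,c,b)T'$ has $T'\Vdash T'$, so $T\Vdash(a,c,b)T'$. The clause for $\with$ then gives $T\Vdash T$.

Inside the calculus, we first show that if $X\pass T$ and $S$ is a conjunct of the test $T$, then $X\pass S$. This is an induction on the measure $\wt T$, using Lemma~\ref{lem:obs}(3). We then prove $T\Vdash U,\ X\pass T\Rightarrow X\pass U$ by induction on the measure $\wt U$. If $U=\tick$, then $T=\tick$. If $U=\live$, then $T$ is $\live$ or proper, and Lemma~\ref{lem:obs}(1),(4) applies. If $U=P\with Q$, use the hypothesis twice and Lemma~\ref{lem:obs}(3). If $U=(a,c,b)U'$, then $X$ passes a conjunct $(a,c,b)T'$ of $T$ with $T'\Vdash U'$. So there is $Y$ with $(X,a)\xrightarrow{c}(Y,b)$ and $Y\pass T'$. The hypothesis gives $Y\pass U'$, and hence $X\pass U$.
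\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(1) Let the data be $\{0,1\}$, with both constants. Fix a two-counter machine whose halting problem on inputs $(n,0)$ is undecidable~\cite{Minsky67}. Represent $n$ by $\op{s}^n(\op{o})$, with the rules $(\op{o},0)\to(\op{o},0)$ and $(\op{s}(X),1)\to(X,1)$. Make each instruction $\ell$ a binary operator that runs at world $0$. For the first counter, $\ell(X_1,X_2)$ steps to
\begin{itemize}
\item $\ell'(\op{s}(X_1),X_2)$, for an increment;
\item $\ell'(Y,X_2)$ under the premise $(X_1,1)\to(Y,1)$, for a decrement;
\item $\ell'(X_1,X_2)$ under the premise $(X_1,0)\to(Y,0)$, for a successful zero test.
\end{itemize}
The second counter is symmetric, and the halting instruction steps to $\ter$. Then $0:[\ell_0(\op{s}^n(\op{o}),\op{o})]\false$ is valid iff the machine diverges on $(n,0)$. This set is not recursively enumerable, while the theory of the data is decidable.

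(2) Let $e,e'$ range over codes of arithmetical sentences built with $\neg,\wedge,\exists$. Say that $\op{tr}_e$ \emph{moves} if it has a transition from world $0$. Four rules give $(\op{tr}_e,0)\to(\ter,0)$: when $e$ is a true atomic sentence; when $e$ is a conjunction and $\op{tr}$ moves for both conjuncts; when $e$ is existential and $\op{tr}$ moves for some numerical instance; and when $e$ is $\neg e'$ and $(\op{tr}_{e'},0)\not\to$. These rules are stratified by the number of logical symbols. By induction, $\op{tr}_e$ moves iff $e$ is true.

Let $\op{run}$ simulate a universal oracle machine, whose configuration is the world, and step to $\ter$ when it halts. A query $e$ is answered ``yes'' under the premise that $\op{tr}_e$ moves, and ``no'' under the premise that it does not. Then $k:[\op{run}]\false$ is valid iff the machine with oracle $\mathrm{Th}(\N)$ diverges from configuration $k$. This set is not recursively enumerable in $\mathrm{Th}(\N)$.

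(3) Let $B_e$ be the $e$th primitive recursive tree of finite sequences of numbers. The set of $e$ for which $B_e$ has no infinite branch is $\Pi^1_1$-complete. Every set recursively enumerable in $\mathrm{Th}(\N)$ is hyperarithmetical, and so is not $\Pi^1_1$-complete~\cite{Rogers67}.

Let $\op{walk}_{\tup{e,s}}(X_1,X_2)$ perform the steps of $X_1$, as $\op{then}$ does. When $X_1\doteq\ter$ at a world $k$, let $s'$ be $s$ extended by $k$. The program steps to $(\ter,0)$ if $s'\notin B_e$, and to $(\op{walk}_{\tup{e,s'}}(X_2,X_2),s')$ otherwise. With $\epsilon$ the empty sequence, consider
\[
0:[\op{any}]\dia X\true\ \Rightarrow\ \epsilon\Downarrow\op{walk}_{\tup{e,\epsilon}}(X,X).
\]
Suppose that $B_e$ has no infinite branch and that the left side holds. Then every call of $X$ can be run to termination, and the sequence leaves $B_e$ after finitely many calls. So the sequent is valid in all models.

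Suppose instead that $b$ is an infinite branch. Interpret $X$ as a new constant whose only transition from a world $u$ leads to $(\ter,b(n))$, where $n$ is the length of $u$, or $0$ if $u$ codes no sequence. The left side holds, but the only run of the program on the right follows $b$ forever. So the sequent is valid in all free models iff $B_e$ has no infinite branch.
\end{proof}

\end{document}
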